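# Shared genetic architecture and the cost of network search: A square-root law for the QTLnet sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantitative trait loci (QTLs) can reduce the equivalence class of a causal phenotype network to a single graph. We ask whether they also make that graph easy to find with QTLnet, the Metropolis–Hastings sampler that changes one edge at a time and remaps the QTLs. The answer depends on the largest number $h$ of phenotypes that have the same set of QTLs. For identified networks on $T$ phenotypes and sufficiently informative data, the worst-case relaxation time is
$$\exp\big(2\sqrt{h/e}\,\big)$$
up to a factor polynomial in $T$. No bound on the degrees is assumed. The worst case is therefore polynomial exactly when $h=O(\log^2T)$, and it is always subexponential. The lower bound holds even when all adjacent phenotypes have different QTL sets. When each phenotype has a QTL of its own, the relaxation time is at most $8T^2$.

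## 1. Introduction

Genotypes are widely used to orient edges between correlated phenotypes [Schadt et al. (2005), Chaibub Neto et al. (2008)]. Chaibub Neto et al. (2010) combined this idea with QTL mapping in QTLnet, a Markov chain that modifies one edge of the phenotype network and then remaps the phenotypes whose parents have changed. They showed that QTLs break Markov equivalence when adjacent phenotypes have different genetic architectures. They also reported that the chain mixes slowly. A standard explanation for the slowness of single-edge samplers is the time spent crossing large equivalence classes. This suggests a question: once the QTLs have reduced the true class to one graph, is the sampler fast?

In this paper we show that it need not be, and we determine how slow it can be. Identification compares the architectures of adjacent phenotypes. The speed of the sampler depends on how often an architecture is repeated anywhere in the network, even among nonadjacent phenotypes. If no architecture occurs more than $h$ times, the cost is at most a polynomial in the number of phenotypes times
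$$\Phi(h)=\exp\big(2\sqrt{h/e}\,\big).$$
The constant $2/\sqrt e$ cannot be improved.

The obstacle lies in the equivalence classes of *wrong* networks. A network with reversed causal flow can fit the data by acquiring extra QTLs. These can make the mapped architectures equal, which restores the equivalences that the true QTLs had broken. The chain then walks on a plateau of tied scores, and we must bound the time it takes to find a way off.

Section 2 describes the model and the sampler. Section 3 relates the moves of the sampler to conditional LOD scores. Section 4 gives the upper bounds, and Section 5 gives a network that attains the main one. The Discussion compares these results with earlier work. All proofs are in the Supplement that follows it.

## 2. HCGR model and QTLnet algorithm

Let $V$ be a set of $T\ge2$ phenotypes. Let $\mathcal Q$ be a set of $K\ge0$ genotyped loci, possibly linked, that includes the QTLs. Each locus is coded by $d$ columns ($d=1$ in a backcross and $d=2$ in an F2). We condition on the genotypes of the $n$ individuals and assume that these columns and the intercept are linearly independent. Put $p=1+dK+T$.

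An *extended graph* is a directed acyclic graph (DAG) on $V\cup\mathcal Q$ in which loci have no parents. The data follow the homogeneous conditional Gaussian regression (HCGR) model of an extended graph $G$:
$$y_{ti}=\mu_t+\sum_{Q\in \mathrm{pa}_G(t)\cap\mathcal Q}\mathbf x_{Qi}\boldsymbol\theta_{tQ}+\sum_{v\in \mathrm{pa}_G(t)\cap V}\beta_{tv}y_{vi}+\varepsilon_{ti},$$
with independent errors $\varepsilon_{ti}\sim N(0,\sigma_t^2)$, $\sigma_t^2>0$. The *architecture* of $t$ is $\mathrm{pa}_G(t)\cap\mathcal Q$. The *family* of $t$ in an extended graph $H$ is $\mathrm{fa}_H(t)=\mathrm{pa}_H(t)\cup\{t\}$. Ancestors and descendants always refer to $G$, and the ancestor set $\mathrm{An}(S)$ includes $S$.

An edge $u\to v$ between phenotypes is *covered* in $H$ if $\mathrm{pa}_H(v)=\mathrm{fa}_H(u)$. Loci count as parents here.

**Theorem 1 (Covered reversals).** *Reversing a covered edge gives a Markov equivalent DAG. Any two Markov equivalent DAGs are joined by a sequence of covered reversals of edges on which they differ* [Chickering (1995)].

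A covered reversal only reparametrizes a bivariate regression. It preserves the HCGR model, its dimension and its maximized likelihood.

**Definition 1 (Identification and multiplicity).** The network is *identified* if $G$ has no covered edge, that is, if no other extended graph is Markov equivalent to it. Its *multiplicity* $h$ is the largest number of phenotypes with the same architecture. The empty architecture counts like any other.

If adjacent phenotypes always have different architectures, the network is identified.

For $W\subseteq V\setminus\{t\}$, let $R(t\mid W)\subseteq W\cup\mathcal Q$ be the set of variables with a nonzero coefficient in the population regression of $t$ on $W$ and all loci. If $S$ contains loci, $R(t\mid S)$ means $R(t\mid S\cap V)$. We assume faithfulness, in the following form [see Lauritzen (1996) for the moralization criterion].

> **(F)** $x\in R(t\mid W)$ if and only if, in the moral graph of $\mathrm{An}(W\cup\{t\})\cup\mathcal Q$, the nodes $x$ and $t$ are joined by a path whose interior avoids $W\cup\mathcal Q$.

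These coefficients do not depend on the distribution of the genotypes, so (F) holds for almost all parameter values by the usual result for linear models [Spirtes, Glymour and Scheines (2000)].

For a set $U$ of regressors, put
$$\ell(t,U)=-\tfrac n2\log \mathrm{RSS}(t,U),\qquad s(t,U)=\ell(t,U)-\kappa\{|U\cap V|+d\,|U\cap\mathcal Q|\},$$
where RSS is the residual sum of squares with an intercept. The choice $\kappa=\frac12\log n$ gives BIC, and larger values correspond to a sparsity prior. The score of an extended graph is $s(H)=\sum_ts(t,\mathrm{pa}_H(t))$.

A state of QTLnet is a DAG $D$ on $V$. QTL mapping gives each phenotype the loci that maximize its score given its parents in $D$. Call the resulting extended graph $\hat D$, and put $s(D)=s(\hat D)$. The target distribution is $\pi(D)\propto e^{s(D)}$.

The chain proposes uniformly among the DAGs obtained by adding, deleting or reversing one edge, and applies the Metropolis–Hastings rule [Madigan and York (1995)]. Each state has fewer than $T^2$ neighbors, so for neighboring states the transition matrix satisfies
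$$T^{-2}\min\{\pi(D),\pi(D')\}\le\pi(D)P(D,D')\le\min\{\pi(D),\pi(D')\}.\tag{2.1}$$
The *relaxation time*, or inverse spectral gap, is
$$t_{\rm rel}=\sup_g\frac{\mathrm{var}_\pi(g)}{\mathcal D(g)},\qquad \mathcal D(g)=\frac12\sum_{D,D'}\pi(D)P(D,D')\{g(D)-g(D')\}^2.$$
We write $D^*$ for the phenotype part of $G$, and $C,c$ for positive absolute constants whose values may change.

## 3. Conditional LOD scores and network moves

Differences of $\ell$ are conditional LOD scores multiplied by $\log10$. Let $E$ be the event that, for all $t$, all $W\subseteq V\setminus\{t\}$ and all $U\subseteq W\cup\mathcal Q$,
$$\ell(t,W\cup\mathcal Q)-\ell(t,U)\ \begin{cases}\le\kappa/2,&\text{if }U\supseteq R(t\mid W),\\ \ge4\kappa p,&\text{otherwise.}\end{cases}$$

Let $\sigma^2(t,U)$ be the population residual variance of $t$ on $U$, for an individual drawn at random from the $n$ genotyped ones. Choose $\lambda\in(0,1]$ such that $\sigma^2(t,U)\ge(1+\lambda)\sigma^2(t,W\cup\mathcal Q)$ whenever $U\subseteq W\cup\mathcal Q$ does not contain $R(t\mid W)$. Such a $\lambda$ exists because the variables are linearly independent.

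**Result 1.** *There is an absolute constant $C_0$ such that $E$ has probability at least $1-\delta$ whenever*
$$\kappa\ge C_0\{p+\log(1/\delta)\}\qquad\text{and}\qquad n\ge C_0\,\kappa p/\lambda^2 .$$

For BIC and a fixed model, with $\lambda$ bounded away from zero, the probability of $E$ thus tends to one. With a sparsity prior, a sample size polynomial in $p$ and $1/\lambda$ suffices. **From now on we assume that $E$ holds and that $\kappa\ge C_0p$**, with $C_0$ a sufficiently large absolute constant.

**Definition 2 (Valid and minimal graphs).** An extended graph $H$ is *valid* if its HCGR model contains the true distribution. Equivalently, $R(t\mid W)\subseteq\mathrm{pa}_H(t)$ for every $t$, where $W$ is the set of phenotypes before $t$ in a topological order of $H$. In that case $R(t\mid W)=R(t\mid\mathrm{pa}_H(t))$. An edge $x\to t$ of a valid graph is *redundant* if $x\notin R(t\mid \mathrm{pa}_H(t))$. The phenotype $t$ is *tight* if it receives no redundant edge, and $H$ is *minimal* if all phenotypes are tight.

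**Result 2.**

*(a) Mapping $t$ with phenotype parents $W$ returns the loci in $R(t\mid W)$.*

*(b) Let $H$ be valid, with phenotype part $D$. If no edge from a locus is redundant, then $H=\hat D$. Otherwise $s(D)\ge s(H)+\kappa/2$.*

*(c) Adding $u\to t$ to $D$ raises the score by at least $3\kappa p$ if $u\in R(t\mid\mathrm{pa}_D(t)\cup\{u\})$. Otherwise it lowers the score by at least $\kappa/2$.*

*(d) If $\hat D$ is not valid, some addition raises the score by at least $3\kappa p$.*

*(e) If $\hat D$ is valid and minimal, reversing an edge $u\to v$ with $\mathrm{pa}_D(v)\ne\mathrm{pa}_D(u)\cup\{u\}$ lowers the score by at least $2\kappa p$.*

So the only wrong states at which the chain can linger are those for which $\hat D$ is valid and minimal.

## 4. Genetic architecture and speed of convergence

**Result 3.** *Suppose that the network is identified and has multiplicity $h$. Then $\pi(D^*)\ge1-e^{-\kappa/4}$ and*
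$$t_{\rm rel}\le\tau:=C\,T^9\,\Phi(h).$$
*From any state $D$, the probability of not reaching $D^*$ within $m$ steps is at most $\pi(D)^{-1/2}e^{-m/\tau}$.*

**Remarks.** (1) The bound $\tau$ does not involve the degrees, the number of loci, the sample size or the parameter values.

(2) If all architectures are distinct, then $h=1$ and $\tau$ is polynomial. This is possible with only $\lceil\log_2T\rceil$ QTLs.

(3) In computing $h$, it suffices to count phenotypes whose architecture contains that of one of their phenotype parents. In particular, $\tau$ is polynomial if every edge $u\to v$ has a QTL that affects $u$ and not $v$.

(4) If $D$ is a complete DAG, then $\log\{1/\pi(D)\}\le\kappa Tp+\log2$. With BIC, this start costs only a factor $\log n$ in the sample size.

The form of $\Phi$ comes from a competition between two counts. To leave a plateau, the chain may have to put several phenotypes with a common architecture into their true positions. If $q$ of them are involved, the number of ways to choose them is at most about $(h/q)^q$. This is offset by the $q!$ orders of a set of phenotypes that can then be permuted freely. The ratio $(h/q)^q/q!$ peaks near $q=\sqrt{h/e}$, where it is about $\Phi(h)$.

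A stronger assumption, natural when each transcript has a *cis*-QTL, removes the plateaus altogether.

**Result 4.** *Suppose that each phenotype has a QTL that directly affects no other phenotype. Then every state $D\ne D^*$ has a neighbor whose score is higher by at least $\kappa/2$, and Result 3 holds with $\tau=8T^2$.*

## 5. A slowly mixing identified network

Fix $h\ge1$, and put $r=\lceil\sqrt{h/e}\,\rceil$. For any $T\ge h+r+1$, build $G$ as follows.

- There are $r+1$ *regulators* $c_0,\dots,c_r$, with $c_i\to c_j$ whenever $i<j$.
- There are $r+1$ loci $Q_0,\dots,Q_r$. Regulator $c_i$ is affected by all of them except $Q_i$.
- There are $h$ *targets*, divided as evenly as possible into groups $1,\dots,r$. A target in group $j$ has parents $c_j,\dots,c_r$ and $Q_0,\dots,Q_r$.
- Any remaining phenotypes are isolated from the others, and each has its own locus.

Adjacent phenotypes have different architectures, so the network is identified. Its multiplicity is $h$.

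**Result 5.** *For this network and any faithful parameter values,*
$$t_{\rm rel}\ge c\,h^{-3/4}\,\Phi(h).$$
*There is a starting distribution from which, with probability at least $1/2$, the true edge $c_0\to c_r$ stays reversed for $\lfloor c\,h^{-3/4}\Phi(h)\rfloor$ steps.*

When the regulators are in reverse order, a target in each group can be moved upstream at no cost in score. These choices make the reverse order far more abundant on the plateau than any order from which the score can be improved.

**Remarks.** (1) By Results 3 and 5, the worst case over identified networks of multiplicity at most $h=h(T)$ is polynomial in $T$ if and only if $h=O(\log^2T)$.

(2) Taking $h=T-O(\sqrt T)$ shows that the worst case over all identified networks is $\exp(2\sqrt{T/e})$, up to polynomial factors.

(3) The same rate holds for ordinary structure MCMC on Gaussian DAGs with no covered edge. The upper bound is Result 3 with $K=0$. For the lower bound, take $r\ge2$ and turn the loci into phenotypes without parents. Their outgoing edges are never covered, so the proof applies unchanged.

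## 6. Discussion

We have determined the worst-case cost of QTLnet on identified networks, up to a polynomial factor. Different architectures on adjacent phenotypes guarantee identification, but they do not guarantee polynomial convergence. The extra cost is governed by the square root of the number of phenotypes that share an architecture.

The closest earlier mixing result is that of Zhou and Chang (2023). They proved rapid mixing for a sampler that moves between equivalence classes, under degree constraints, and noted that the sizes of these classes make single-edge samplers hard to analyze. Their general bound requires every wrong state to have a much better neighbor. Result 4 verifies that condition for QTLnet with private QTLs, whereas Result 3 covers landscapes where it fails. Our Lemma 5 adapts their argument and the flow method of Sinclair (1992) to plateaus. Their theory allows more variables than observations, and ours does not.

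Bernstein and Tetali (2017) showed that covered reversals can take exponential time to mix within one equivalence class. We use their view of a class as a union of sets of freely permuted cliques. In our setting the true class is a single graph, and a wrong class only has to be left. Result 3 shows that leaving never takes exponential time.

Chickering (2002) proved that covered reversals and deletions lead from any valid DAG to the true one. That theorem gives the existence of an exit, but not the time needed to find it. Our Lemma 2 constructs routes that are rigid enough to be counted. Its moves along chains of covered edges resemble those of Lam, Andrews and Ramsey (2022) and Chang and Taskin (2026).

Franquesa Monés, Zhang and Uhler (2026) recover a DAG with $T^{O(s)}$ conditional independence tests, where $s$ is the size of the largest undirected clique in its essential graph. For a DAG that is alone in its class, this is polynomial. The barrier in Section 5 is therefore a property of the sampler and not of the inference problem.

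The analysis has limits. We have not optimized the factor $T^9$. The constant $\lambda$ is a strong faithfulness constant, and it can be very small [Uhler et al. (2013)]. We assume genotyped QTLs, no interactions and no cap on the number of parents. Finally, Result 5 concerns an unfavorable start, and we do not know how often a chain started from the empty graph meets such a trap.

## Supplement: Proofs

### S1. Proofs of Results 1 and 2

**Proof of Result 1.** Form an $n\times p$ matrix $Z$. Its first $p-T$ columns are an orthogonal basis, with squared lengths $n$, for the intercept and genotype columns. Its last $T$ columns are the standardized errors. Every variable is $Za$ for some vector $a$, and its population second moment is $|a|^2$.

The singular values of an $N\times m$ standard Gaussian matrix, $N\ge m$, lie within $\sqrt m+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ [Vershynin (2012), Corollary 5.35]. Apply this to the error block and to its projection on the first $p-T$ columns. With probability at least $1-\delta$,
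$$\|Z'Z/n-I\|\le\epsilon:=C\sqrt{\{p+\log(1/\delta)\}/n}.$$
For large $C_0$ we have $\epsilon\le\lambda/10$, $n\epsilon^2\le\kappa/2$ and $n\lambda/5\ge4\kappa p$.

Each $\mathrm{RSS}(t,U)/n$ lies between $(1-\epsilon)\sigma^2(t,U)$ and $(1+\epsilon)\sigma^2(t,U)$. If $U\not\supseteq R(t\mid W)$, the difference in the definition of $E$ is therefore at least
$$\frac n2\log\frac{(1+\lambda)(1-\epsilon)}{1+\epsilon}\ge\frac{n\lambda}5 .$$

Suppose instead that $U\supseteq R(t\mid W)$. Let $Za$ be the population residual of $t$ on $W\cup\mathcal Q$. Then $\mathrm{RSS}(t,U)\le|Za|^2$. Since $a$ is orthogonal to the vectors representing the regressors, the projection of $Za$ on the regressors has squared length at most $\epsilon^2(1-\epsilon)^{-2}|Za|^2$. The difference is thus at most $-\frac n2\log\{1-\epsilon^2(1-\epsilon)^{-2}\}\le n\epsilon^2$. ∎

**Proof of Result 2.** Fix $t$ and its phenotype parents $W$. A set of regressors that misses part of $R(t\mid W)$ scores less than $W\cup\mathcal Q$, because penalties lie in $[0,\kappa p]$. Among sets containing $R(t\mid W)$, the values of $\ell$ differ by at most $\kappa/2$, and each extra variable costs at least $\kappa$. This proves (a) and (b). The same two comparisons, with $W\cup\{u\}$ in place of $W$, prove (c).

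For (d), choose $t$ with predecessor set $W$ such that $R(t\mid W)\not\subseteq\mathrm{pa}_{\hat D}(t)$. Put $W_0=\mathrm{pa}_D(t)$. Suppose that $u\notin R(t\mid W_0\cup\{u\})$ for every $u\in W\setminus W_0$. Then the residual of $t$ on $W_0\cup\mathcal Q$ is uncorrelated with all of $W$, so $R(t\mid W)=R(t\mid W_0)$. This contradicts (a). Hence (c) applies to some $u\in W\setminus W_0$.

For (e), the reversal creates no cycle, so $u$ and $v$ are consecutive in some topological order. Let $W$ be the set of phenotypes before $u$. Write $a_x$ and $b_x$ for the coefficients of a phenotype $x\in W$ in the equations of $u$ and $v$ in $\hat D$, and $\beta\neq0$ for the coefficient of $u$ in that of $v$. By hypothesis and minimality, exactly one of $a_x,b_x$ is nonzero for some $x$.

If $a_x\ne0$, then $x$ has coefficient $\beta a_x$ in the regression of $v$ on $W$. If $b_x\neq0$, then $x$ has coefficient $-\gamma b_x$ in the regression of $u$ on $W\cup\{v\}$, where $\gamma\ne0$ is the coefficient of $v$. In either case, one of the two new parent sets omits a needed regressor.

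The quantity $\ell(u,W\cup\mathcal Q)+\ell(v,W\cup\{u\}\cup\mathcal Q)$ is symmetric in $u$ and $v$, because the product of the two residual sums of squares is a Gram determinant. The two old local scores total at least this quantity minus $2\kappa p$. The two new ones total at most this quantity minus $4\kappa p$. ∎

### S2. Leaving a wrong equivalence class

Call $t$ *settled* in $H$ if $\mathrm{pa}_H(t)=\mathrm{pa}_G(t)$.

**Lemma 1.** *Let $H$ be valid. Let $z$ be tight and unsettled, with no proper descendant in $F=\mathrm{fa}_H(z)$. Then there is an unsettled phenotype $y$ with $S'=\mathrm{pa}_H(y)\supseteq F$ such that one of the following holds:*

*(i) $y\in\mathrm{An}(F)$ and $R(y\mid S')=F$.*

*(ii) $G$ has a path of phenotypes $x_0\to\dots\to x_j=y$, with $j\ge1$, such that $x_0\notin S'$, none of $x_1,\dots,x_j$ is in $\mathrm{An}(S')$, and $R(x_0\mid S')=F$.*

**Proof.** Fix a topological order of $H$. Let $W$ consist of $z$ and the phenotypes before it. Put $A=\mathrm{An}(W)\cup\mathcal Q$, and let $M$ be the moral graph of $A$.

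The node $z$ has no child in $A$. Otherwise, the first later node of $W$ on a directed path from $z$ would lie in $R(z\mid W\setminus\{z\})\subseteq F$, by (F). So the neighbors of $z$ in $M$ are its true parents, and these are pairwise adjacent.

If all true parents were in $W\cup\mathcal Q$, tightness would make $z$ settled. Hence some lie outside, and these belong to a single component $\Lambda$ of $M-(W\cup\mathcal Q)$. By (F) and tightness, the set of nodes of $W\cup\mathcal Q$ adjacent to $\Lambda$ is exactly $F$.

Let $\Delta\supseteq\Lambda$ be the set of nodes reachable from $\Lambda$ by directed paths of $G$ that avoid $W$. Then $\Delta\cap A=\Lambda$, because such a path ending in $A$ lies entirely in $A$. Let $y$ be the first member of $\Delta$ in the order. Let $W'\supseteq W$ be the set of phenotypes before $y$, and put $A'=\mathrm{An}(W')\cup\mathcal Q$.

A directed path from $\Delta$ stays in $\Delta$ until it meets $W$, and $W'$ is disjoint from $\Delta$. Therefore $\Delta\cap A'=\Delta\cap A=\Lambda$. All children of $\Lambda$ lie in $\Delta\cup W$, so those in $A'$ already lie in $A$. The nodes of $\Lambda$ thus have the same neighbors in the moral graph of $A'$ as in $M$. Hence
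$$R(x\mid W')=F\qquad\text{for all }x\in\Lambda.$$

Take a directed path from $\Lambda$ to $y$ within $\Delta$, and start it at its last node $x_0$ in $\Lambda$. Joining it to paths inside $\Lambda$ gives $F\subseteq R(y\mid W')\subseteq S'$. Since $F\subseteq S'\subseteq W'\cup\mathcal Q$, we also have $R(x_0\mid S')=F$.

If $y=x_0$, then $y\in\mathrm{An}(W)$, and a directed path from $y$ first meets $W$ at a node of $F$. So (i) holds, and $y$ is unsettled because $S'$ contains one of its descendants. Otherwise, the nodes after $x_0$ lie in $\Delta\setminus\Lambda$, and hence outside $A'$. So (ii) holds, and $y$ is unsettled because its true parent $x_{j-1}$ is not in $S'$. ∎

Now let $G$ be identified, and let $H\ne G$ be valid and minimal. Call an unsettled phenotype $y$, with $S=\mathrm{pa}_H(y)$, a *seed* if either

- $\mathrm{An}(S)$ contains no unsettled phenotype, or
- $G$ has a path of phenotypes $x_0\to\dots\to x_j=y$, $j\ge 1$, with $x_0\notin S$, with $x_1,\dots,x_j\notin\mathrm{An}(S)$, and with $R(x_0\mid S)\ne S$.

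The first unsettled phenotype in a topological order of $H$ is a seed of the first kind. Choose a seed $y$ with $|S|$ as large as possible, and call $S$ the *base*.

A *pool* is a list $L=(u_1,\dots,u_k)$ of phenotypes in which $u_i$ has parent set $S\cup\{u_1,\dots,u_{i-1}\}$. Consecutive members are joined by covered edges. Reversing such an edge swaps the two members and changes no other parent set. So a pool can be rearranged freely while the graph stays valid.

Number the phenotypes in a topological order of $G$. Start with $L=(y)$ and repeat the following steps, breaking ties in any fixed way.

1. If some $x\in L$ has $R(x\mid S)\ne S$, move it to the front and stop.
2. Let $z$ be the highest-numbered member of $L$ outside $\mathrm{An}(S)$. Move it to the end. If it is not tight, stop.
3. If $z$ is now settled, *release* it from the pool. Otherwise, *append* the phenotype supplied by Lemma 1.

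We count the seed as the first append.

**Lemma 2.** *The procedure is well defined and stops at a graph with a redundant edge. Each phenotype is appended at most once. When appended, it is unsettled and has its original parent set, which equals $S\cup L$. Every release immediately follows an append other than that of the seed.*

**Proof.** We argue by induction over the steps.

*Appends.* The node $z$ of step 2 has no proper descendant in $F=S\cup L$, so Lemma 1 applies when $z$ is tight and unsettled. The phenotype $y'$ it supplies is not in $L$. It is unsettled, whereas released phenotypes remain settled. So $y'$ has never been in the pool, it has its original parent set $S'$, and it is tight.

In case (i), tightness gives $S'=F$. In case (ii), if $S'\neq F$, then $y'$ is a seed of $H$ with $|S'|>|S|$, contrary to the choice of $S$. Thus $S'=F$, and $y'$ extends the pool.

*Releases.* The seed is unsettled, so it cannot be released at once. If $z$ and then $z'$ were released consecutively, we would have $\mathrm{pa}_G(z)=\mathrm{fa}_G(z')$, a covered edge of $G$. So each release follows an append to a nonempty pool, and the pool never empties.

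*Step 2 is possible.* For a seed of the first kind, all pool members were unsettled in $H$, so none is in $\mathrm{An}(S)$. For a seed of the second kind, the pool always contains a node of the path $x_0,\dots,x_j$. Indeed, it starts with $x_j$. When $x_i$ is released for some $i\ge1$, its true parent $x_{i-1}$ is not in $S$ and hence is in the pool. If $x_0$ enters the pool, step 1 stops the procedure. Otherwise the pool contains some $x_i\notin\mathrm{An}(S)$.

There are at most $T$ appends, so the procedure stops. Both stopping rules produce a redundant edge. ∎

### S3. Counting routes

A *history* is an initial segment of the list of appends and releases produced by the procedure for some $H$.

**Lemma 3.** *Fix a base $S$ and a set $L$ of $k$ phenotypes. At most $Ck^2\,k!\,\Phi(h)$ histories with base $S$ end with pool $L$, regarded as a set.*

**Proof.** Let $z_1,z_2,\dots$ be the released phenotypes. Just before $z_i$ is released the pool is $\mathrm{fa}_G(z_i)\setminus S$, and just afterwards it is $\mathrm{pa}_G(z_i)\setminus S$. Hence the released sequence, together with $S$ and $L$, determines the *batch* of phenotypes appended before each release and after the last. A history is specified by the released sequence and the orders within the batches.

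Call the pool size after a release its *level*, and give the start level $0$. A release that raises the level by $a\ge0$ has a batch of size $a+1$. Call it *new* if the released phenotype belongs to that batch, and *old* otherwise. The first release is new.

An old release allows at most $(a+1)!$ orders of its batch. In a new release, the released phenotype is not last in its batch, since it was unsettled when appended. So $a\ge1$, and there are at most $a\cdot a!$ orders.

*The new releases determine the old ones.* Given $z_i$, let $z^\circ$ be the highest-numbered phenotype in $\mathrm{pa}_G(z_i)\setminus\mathrm{An}(S)$, if there is one. Let $L^\circ$ be the pool just before the next new release, or $L$ if there is none. This set is determined by the new releases and $L$.

If $z_{i+1}$ exists and is old, step 2 forces $z_{i+1}=z^\circ$, and then $z^\circ\notin L^\circ$. Otherwise nothing leaves the pool before it reaches $L^\circ$, so $z^\circ\in L^\circ$ if $z^\circ$ exists. Thus an old release follows $z_i$ exactly when $z^\circ$ exists and lies outside $L^\circ$. This determines the whole sequence recursively.

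*Choices of new releases.* Suppose there are $q$ of them, at levels $0<l_1<\dots<l_q\le k$. Every released phenotype has architecture $S\cap\mathcal Q$, and its level is $|\mathrm{pa}_G(z)|-|S|$. The candidates for different levels are therefore disjoint subsets of a set of at most $h$ phenotypes. By the inequality of arithmetic and geometric means, there are at most $(h/q)^q$ choices, read as $1$ when $q=0$.

*Orders of batches.* Put $l_0=0$, $m_j=l_j-l_{j-1}$ and $m_{q+1}=k-l_q$. We use $(a+1)!\,b!\le(a+b)!$ for $b\ge1$. It shows that the batches after the $(j-1)$st new release, up to and including that of the $j$th, have at most $m_j\,m_j!$ orders in all. It also shows that the batches after the last new release have at most $(m_{q+1}+1)!$ orders.

Let $q\geq1$. Put $u_j=m_j-1$ for $j\le q$, and $u_{q+1}=m_{q+1}$. These are nonnegative integers with sum $u=k-q$, and there are $\binom kq$ such vectors. The number of orders is at most
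$$\prod_{j=1}^{q+1}(u_j+1)^2\,u_j!\ \le\ 3(u+1)^2\,u!.\tag{S.1}$$
To prove (S.1), sort the $u_j$ as $v_1\ge v_2\ge\cdots$. Then
$$\frac{u!}{\prod_i v_i!}=\prod_i\binom{v_1+\dots+v_i}{v_i}\ge\prod_i\binom{iv_i}{v_i}\ge\prod_i i^{v_i}.$$
For integers $v\geq0$, the number $(v+1)^2$ is at most each of $\frac94\,2^v$, $\frac43\,3^v$ and $4^v$. Use these for $i=2$, $i=3$ and $i\ge4$, and use $v_1\le u$ for $i=1$.

Histories with $q\ge1$ new releases thus number at most
$$\binom kq\,3k^2\,(k-q)!\,(h/q)^q=3k^2\,k!\,\frac{(h/q)^q}{q!}.$$
For $q=0$ there are at most $k!$. By Stirling's formula, $(h/q)^q/q!\le C(4h/e)^q/(2q)!$. The sum of these terms over $q$ is at most $C\cosh(2\sqrt{h/e})\le C\Phi(h)$. ∎

We now replay the appends, releases and final move for $H$ as a random walk of covered reversals.

- Each appended phenotype is moved to a uniformly random position in the pool.
- Each phenotype to be released is first moved to the end.
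- The final move takes the designated phenotype to the front or the end.

Call each such move a *stage*. The parent sets needed for appending, releasing and stopping depend on the pool only as a set. So the replay is legitimate and ends at a graph with a redundant edge. It uses fewer than $2T^2$ reversals.

**Lemma 4.** *For any extended graph $H'$, the expected number of visits to $H'$, summed over the walks from all valid minimal $H\ne G$, is at most $CT^5\Phi(h)$.*

**Proof.** Between stages, the order of the pool is uniform. During a stage with pool size $k$, the $k-1$ members that are not moving are in uniformly random relative order. So the stage visits $H'$ with probability at most $1/(k-1)!$, and at most once.

A phenotype receives at most one covered edge. Hence, given $H'$ and $k$, the pool and its base are determined by the last member of the pool, for which there are at most $T$ choices.

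The history and $H'$ determine $H$. Indeed, the history gives the original parents of every appended phenotype, and all other parent sets are unchanged. For a given $H$, each history belongs to at most two stages, namely the insertion of its last append and the next move. By Lemma 3, the total is at most
$$\sum_{k=1}^T\frac{2T\cdot Ck^2\,k!\,\Phi(h)}{(k-1)!}\le CT^5\Phi(h).\qquad∎$$

### S4. Proofs of Results 3 and 4

**Lemma 5.** *Suppose that from each state $D\ne D^*$ we have a random path of at most $b$ moves. Suppose that its last move raises the score by at least $\kappa/2$, and that its other moves preserve the score. Suppose also that the expected number of moves out of any given state, summed over all starts, is at most $\rho$, where $4\rho T^2\le e^{\kappa/2}$. Then $1-\pi(D^*)\le\rho T^2e^{-\kappa/2}$, and the bounds of Result 3 on the relaxation and hitting times hold with $\tau=8b\rho T^2$.*

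**Proof.** Give the path from $D$ weight $\pi(D)$. A path that uses a move $D'\to D''$ starts at a state with probability $\pi(D')$. So the total expected weight on this move is at most $\rho\pi(D')$, and $\pi(D')\le\pi(D'')$ for every move that is used.

The weight of paths ending at $D''$ is therefore at most $\rho T^2e^{-\kappa/2}\pi(D'')$. Summing over $D''$ bounds $1-\pi(D^*)$.

Let $g(D^*)=0$. Along a path $D=D_0,\dots,D_j$,
$$g(D)^2\le2g(D_j)^2+2b\sum_{i<j}\{g(D_{i+1})-g(D_i)\}^2 .$$
Multiply by $\pi(D)$, take expectations, sum over $D$ and use (2.1). This gives
$$\sum_D\pi(D)g(D)^2\le\frac12\sum_D\pi(D)g(D)^2+4b\rho T^2\,\mathcal D(g).$$
Thus $\sum_D\pi(D)g(D)^2\le\tau\mathcal D(g)$. Subtracting $g(D^*)$ from an arbitrary $g$ gives $t_{\rm rel}\le\tau$.

Let $P_0$ be $P$ with the row and column of $D^*$ removed. It is self-adjoint in $L^2(\pi)$ and has nonnegative entries, so its norm equals its largest eigenvalue. By the inequality just proved, this is at most $1-1/\tau$. The probability of avoiding $D^*$ for $m$ steps is
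$$(P_0^m\mathbf 1)(D)\le\pi(D)^{-1/2}(1-1/\tau)^m.\qquad∎$$

**Proof of Result 3.** If $\hat D$ is not valid, use the single addition of Result 2(d). If $\hat D$ is valid but not minimal, its redundant edges join phenotypes. Delete one, which raises the score by at least $\kappa/2$ by Result 2(c).

Otherwise, follow the random walk of Section S3 from $\hat D$, and cut it off at the first graph $H'$ with a redundant edge. By Result 2(b), all earlier graphs are the mapped graphs of their phenotype parts, and they have the same score. If $H'$ has a redundant edge from a locus, the last reversal raises the score of the state by at least $\kappa/2$, and the path ends there. If not, that reversal preserves the score, and we end by deleting a redundant edge between phenotypes.

By Lemma 4 we may take $b=2T^2$ and $\rho=CT^5\Phi(h)$. Since $h\le T\le p$ and $\kappa\ge C_0p$, we have $4\rho T^2\le e^{\kappa/4}$. Lemma 5 gives the result. ∎

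For Remark (3) of Section 4, note that the pool remaining after a release is nonempty and consists of true parents of the released phenotype. By validity and (F), their architectures are contained in $S\cap\mathcal Q$, which is the architecture of that phenotype. So only the phenotypes described in the remark enter the count in Lemma 3.

For Remark (4), the maximized log likelihood of the saturated model is at least $s(D^*)$. It exceeds the score of a complete DAG by at most $\kappa Tp$.

**Proof of Result 4.** As above, we need only treat a valid minimal $H=\hat D\ne G$. Consider the unsettled phenotypes that have no proper descendant in their own family. The first unsettled phenotype in a topological order of $H$ is one of them. Choose one, $z$, whose family $F$ is largest, and put $S=\mathrm{pa}_H(z)$.

Case (ii) of Lemma 1 would give such a phenotype with a larger family. So case (i) holds, $z\to y$ is covered, and $y\in\mathrm{An}(F)$. It follows that $z\notin\mathrm{An}(S\cup\{y\})$.

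The private QTL of $z$ belongs to $S$ by validity, but by (F) it is not in $R(y\mid S)$. Reversing $z\to y$ therefore makes an edge from that locus redundant. By Result 2(b), the score rises by at least $\kappa/2$. Apply Lemma 5 with $b=\rho=1$. ∎

### S5. Proof of Result 5

Let $H_0$ be $G$ together with the edges $Q_i\to c_i$. It is valid, and each of $Q_0,\dots,Q_r$ is a parent of every regulator and target.

Let $\mathcal M$ consist of the extended graphs with the skeleton of $H_0$ and no v-structure among phenotypes. These graphs share their skeleton and v-structures, so they are Markov equivalent [Verma and Pearl (1990)]. By Theorem 1 they are all valid and have the same score. Let $\mathcal T\subset\mathcal M$ consist of those with $c_r\to c_0$.

*Members of $\mathcal T$ are minimal.* By (F), an edge between nodes adjacent in $G$ is never redundant. So only the edges $Q_i\to c_i$ need checking. If $c_i$ has one of its true children as a parent, that child is also a true child of $Q_i$, and the edge is not redundant. If some $c_j$ with $j<i$ is not a parent of $c_i$, the path $Q_i\to c_j\to c_i$ shows that it is not redundant.

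Redundancy thus requires the phenotype parents of $c_i$ to be exactly $c_0,\dots,c_{i-1}$. By acyclicity, this forces $c_0\to c_r$. So all members of $\mathcal T$ are minimal. By Result 2(b), we may identify them with states of equal probability.

*The set $\mathcal T$ is large.* Order the regulators as $c_r,c_{r-1},\dots,c_0$, and begin with all targets as sinks. For each $j=1,\dots,r$, either do nothing, or choose one target $z$ in group $j$ and reverse $c_j\to z$. This places $z$ immediately before $c_j$ and creates no v-structure among phenotypes. Each group has at least $\lfloor h/r\rfloor$ targets, so
$$|\mathcal T|\ge(h/r)^r.$$

*Its complement in $\mathcal M$ is small.* Suppose that a member of $\mathcal M$ has an edge $z\to c_i$ out of a target. Since $z$ is not adjacent to $c_0$, we must have $c_i\to c_0$. Every target is adjacent to $c_r$. If $z\to c_r$, the same argument gives $c_r\to c_0$. If $c_r\to z$, then the path $c_r\to z\to c_i\to c_0$ gives $c_r\to c_0$.

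Hence all targets are sinks in every member of $\mathcal M\setminus\mathcal T$. Such a member is determined by the order of the regulators, so $|\mathcal M\setminus\mathcal T|\le(r+1)!$.

*Flow out of $\mathcal T$.* From a state in $\mathcal T$, every addition, deletion or noncovered reversal lowers the score by at least $\kappa/2$, by Result 2(c) and (e). A covered reversal stays in $\mathcal T$ unless it reverses $c_r\to c_0$. That reversal is covered in at most $|\mathcal M\setminus\mathcal T|$ states. By (2.1),
$$\varphi:=\frac1{\pi(\mathcal T)}\sum_{D\in\mathcal T,\ D'\notin\mathcal T}\pi(D)P(D,D')\le\frac{(r+1)!}{(h/r)^r}+T^2e^{-\kappa/2}.$$

Put $x=\sqrt{h/e}$ and $r=x+\theta$, with $0\le\theta<1$. Since $r!\le e\sqrt r\,(r/e)^r$,
$$\frac{(h/r)^r}{r!}\ge\frac{(ex/r)^{2r}}{e\sqrt r}\ge\frac{\exp(2x-2\theta^2/x)}{e\sqrt r}\ge\frac{c\,\Phi(h)}{\sqrt r}.$$
Also $T^2e^{-\kappa/2}\le1/\Phi(h)$, because $\kappa\ge C_0p$. Therefore $\varphi\le Ch^{3/4}/\Phi(h)$.

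The state $D^*$ lies outside $\mathcal T$, and $\pi(D^*)\ge1/2$ by Result 3. Taking $g$ to be the indicator of $\mathcal T$ gives
$$t_{\rm rel}\ge\frac{1-\pi(\mathcal T)}{\varphi}\ge\frac1{2\varphi}.$$

Finally, start the chain uniformly on $\mathcal T$. By stationarity, its law at each time is at most $\pi/\pi(\mathcal T)$. So it leaves $\mathcal T$ within $m$ steps with probability at most $m\varphi$, which proves the last claim. ∎
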